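\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{bm}

\newcommand{\p}{\partial}
\newcommand{\CC}{\mathbf C}
\newcommand{\OO}{\mathcal O}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short derivation of the equation, degree bound and exponents
for powers of solutions of second-order linear differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ solve a second-order linear differential equation with rational
coefficients. Marumo, Oaku and Takemura constructed an equation of order $n+1$
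for $f^n$ and found its exponents at each regular singular point of the original
equation. They also bounded the degrees of its coefficients when the original
monic equation has Laurent polynomial coefficients subject to four inequalities.
We obtain all three theorems from one application of the product rule, by
inserting a free parameter into a recurrence of Bronstein, Mulders and Weil.
When the parameter is an exponent, the recurrence produces the indicial
polynomial already split into linear factors. No eigenvalue computation, series
solution or distinction of cases is needed.
\end{abstract}

\noindent
{\it Keywords and phrases:} \
holonomic function, indicial polynomial, recurrence, regular singular point,
symmetric power

\section{Introduction}
\label{sec:intro}

A sum of $n$ independent copies of a random variable with characteristic function
$\phi$ has characteristic function $\phi^n$. A differential equation for $\phi^n$
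therefore carries exact information about the sum. With this motivation Marumo,
Oaku and Takemura \cite{mot} studied powers of solutions of second-order
equations. Their main results are an equation of order $n+1$ for the $n$-th power,
a bound on the degrees of its coefficients in the Laurent polynomial case, and a
formula for its exponents at regular singular points (Theorems 2.4, 2.8 and 2.12
of \cite{mot}).

For the equation itself a very short proof is known. Bronstein, Mulders and Weil
\cite{bmw} generate it by a three-term recurrence, verified by one induction (see
also Lemma 2 of \cite{bs}). Borwein and Salvy (Lemma 3 of \cite{bs}) read off
degree bounds from this recurrence for the Bessel function $K_0$. Degree bounds
for products of solutions of equations of any order are given in \cite{kauers}
and \cite{gaillard}.

Most of the work lies in the theorem on exponents, for which we know of two
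earlier arguments. The one in \cite{mot} uses the Cayley--Hamilton theorem to
pass to a tridiagonal matrix, and then finds its eigenvalues in three cases, by
means of binomial sums and generalized eigenvectors. The classical one multiplies
local series solutions (cf.\ \cite{su}). It rests on Frobenius' construction of
these solutions, logarithmic cases included, and on Fuchs' criterion for
regularity (Chapters 15 and 16 of \cite{ince}). The recurrence of \cite{bmw} does
not by itself remove the difficulty: at the singular point it becomes the
recurrence for the characteristic polynomial of the same tridiagonal matrix.

In this paper we insert a free parameter into that recurrence, which does not
lengthen its proof. When the parameter is an exponent, the third term of the
recurrence vanishes at the singular point, and both the regularity and the
exponents can be read off. When the parameter is zero, we recover the argument of
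\cite{bmw} for the equation, on which we claim no improvement. The degree bound
then follows in the manner of \cite{bs}, without estimating matrix entries or
solving a linear system.

Section 2 proves the three theorems in full and relies on none of the results
just cited. Section 3 returns to the two statistical examples of \cite{mot}, and
Section 4 comments on the method.

\section{Main results}
\label{sec:main}

Theorems \ref{thm:ode}, \ref{thm:deg} and \ref{thm:exponents} below contain
Theorems 2.4, 2.8 and 2.12 of \cite{mot}, respectively. All three come from
Lemma \ref{lem:key}.

Write $K=\CC(x)$ and $\p=d/dx$. Juxtaposition denotes the product in the ring
$K\langle\p\rangle$ of differential operators, and $\bullet$ denotes the action
of an operator. Fix $n\ge1$, and let $f$ be any solution of
\begin{equation}
\big[\p^2-a_1\p-a_0\big]\bullet f=0,\qquad a_0,a_1\in K.
\label{eq:ode1}
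\end{equation}
To treat all solutions at once, take indeterminates $y,z$ and extend $\p$ to a
derivation of $K[y,z]$ by
\[
\p\bullet y=z,\qquad \p\bullet z=a_0y+a_1z .
\]
Then $y$ satisfies \eqref{eq:ode1}, and the substitution $(y,z)\mapsto(f,f')$
commutes with $\p$. Hence an operator which annihilates $y^n$ annihilates $f^n$.

\subsection{The differential equation of the $n$-th power and the degrees of its
coefficients}

Define the matrix $Q=(q_{ij})$, $0\le i\le n$, $0\le j\le n+1$, over $K$ by
\begin{equation}
\p^j\bullet y^n=\sum_{i=0}^n q_{ij}\,y^{n-i}z^i .
\label{eq:Q}
\end{equation}
Its first column is $(1,0,\dots,0)^\top$, and differentiating \eqref{eq:Q} gives
\[
q_{i,j+1}=(n+1-i)q_{i-1,j}+q_{ij}'+ia_1q_{ij}+(i+1)a_0q_{i+1,j},
\]
with $q_{-1,j}=q_{n+1,j}=0$. This is the recursion which defines $Q$ in
\cite{mot}, so the two matrices agree. We need $Q$ only to state the first
theorem in its original form.

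The case $\alpha=0$ of the following recurrence is the one in \cite{bmw}.

\begin{lemma}
\label{lem:key}
Let $\delta=h\p$ with $0\ne h\in K$, and let $\alpha,\beta,\varepsilon\in K$
satisfy
\begin{equation}
(\delta-\beta)(\delta-\alpha)\bullet y=\varepsilon y .
\label{eq:split}
\end{equation}
Put $L_{-1}=0$, $L_0=1$ and
\begin{equation}
L_{k+1}=\big(\delta-(n-k)\alpha-k\beta\big)L_k-k(n-k+1)\,\varepsilon L_{k-1}
\qquad(0\le k\le n).
\label{eq:rec}
\end{equation}
Then the operators of order at most $n+1$ which annihilate $y^n$ are exactly the
operators $cL_{n+1}$, $c\in K$.
\end{lemma}

\begin{proof}
Put $w=(\delta-\alpha)\bullet y=hz-\alpha y$, so that
$\delta\bullet y=\alpha y+w$ and $\delta\bullet w=\beta w+\varepsilon y$. Let
\[
e_k=\frac{n!}{(n-k)!}\,y^{n-k}w^k\quad(0\le k\le n),\qquad e_{-1}=e_{n+1}=0 .
\]
By the product rule, for $0\le k\le n$,
\[
\delta\bullet e_k=\big((n-k)\alpha+k\beta\big)e_k+e_{k+1}
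+k(n-k+1)\,\varepsilon e_{k-1}.
\]
Comparing with \eqref{eq:rec}, we get $L_k\bullet y^n=e_k$ for $0\le k\le n+1$.
Since $L_k$ has order $k$, every operator of order at most $n+1$ has the form
$\sum_{k=0}^{n+1}c_kL_k$ with $c_k\in K$, and it sends $y^n$ to
$\sum_{k=0}^{n}c_ke_k$. As $y$ and $w$ are independent linear forms, this is zero
if and only if $c_0=\dots=c_n=0$.
\end{proof}

Throughout the rest of this subsection we take
$(\delta,\alpha,\beta,\varepsilon)=(\p,0,a_1,a_0)$. Then \eqref{eq:split} holds,
and \eqref{eq:rec} reads
\begin{equation}
L_{k+1}=(\p-ka_1)L_k-k(n-k+1)\,a_0L_{k-1}.
\label{eq:bmw}
\end{equation}

\begin{theorem}
\label{thm:ode}
The kernel of $Q$ over $K$ is spanned by the coefficient vector of the monic
operator $L_{n+1}$ given by \eqref{eq:bmw}. Every non-zero
$\bm v=(v_0,\dots,v_{n+1})^\top\in\Ker Q$ has $v_{n+1}\neq0$ and satisfies
\begin{equation}
\big[v_{n+1}\p^{n+1}+\dots+v_1\p+v_0\big]\bullet f^n=0 .
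\label{eq:oden}
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:Q}, $Q\bm v=\bm 0$ means that $\sum_jv_j\p^j$ annihilates $y^n$.
Apply Lemma \ref{lem:key} and substitute $(y,z)\mapsto(f,f')$.
\end{proof}

Now scale $\bm v$ so that its entries are coprime polynomials, and put
$d=\max_j\deg v_j$. The Fourier transform $x\mapsto\sqrt{-1}\,\p$,
$\p\mapsto\sqrt{-1}\,x$ turns the operator in \eqref{eq:oden} into one of order
$d$, which explains the interest in this number.

For a Laurent polynomial $c$, let $\supp c$ be the set of integers $l$ such that
$x^l$ occurs in $c$. When $a_0,a_1$ are Laurent polynomials, put
$m_i=\min\supp a_i$ and $M_i=\max\supp a_i$, with $m_i=\infty$ and $M_i=-\infty$
if $a_i=0$. For a real interval $I=[m,M]$ and $r\ge0$, write $rI=[rm,rM]$.

\begin{theorem}
\label{thm:deg}
Let $a_0,a_1$ be Laurent polynomials, and let $I=[m,M]$ satisfy
\begin{equation}
-1\in I,\qquad \supp a_1\subset I,\qquad \supp a_0\subset 2I .
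\label{eq:I}
\end{equation}
Then
\[
d\le\max\{M_0+(n-1)M,\ nM,\ 0\}-\min\{m_0,m\}-(n-1)m .
\]
\end{theorem}

Theorem 2.8 of \cite{mot} is the case $I=[m_1,M_1]$, in which \eqref{eq:I}
becomes its hypothesis $m_1\le-1\le M_1$, $m_0\ge2m_1$, $M_0\le2M_1$.

\begin{proof}
Write $L_k=\sum_jc_{k,j}\p^j$, where $c_{k,k}=1$, and $c_{k,j}=0$ unless
$0\le j\le k$. By \eqref{eq:bmw},
\[
c_{k+1,j}=c_{k,j-1}+(\p-ka_1)\bullet c_{k,j}-k(n-k+1)\,a_0c_{k-1,j}.
\]
By \eqref{eq:I}, applying $\p-ka_1$ shifts degrees by elements of $I$, and
multiplying by $a_0$ shifts them by elements of $2I$. Induction on $k$ gives
\begin{equation}
\begin{aligned}
\supp c_{k,j}&\subset(k-j)I &&(0\le j\le k),\\
\supp c_{k,0}&\subset\supp a_0+(k-2)I &&(k\ge2),
\end{aligned}
\label{eq:supp}
\end{equation}
where the second line starts from $c_{1,0}=0$ and $c_{2,0}=-na_0$. Let $x^\mu$
and $x^\nu$ be the lowest and highest powers occurring in the $c_{n+1,j}$. The
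first line for $j\ge1$ and the second for $j=0$ show that
\begin{equation}
\mu\ge\min\{m_0,m\}+(n-1)m,\qquad \nu\le\max\{M_0+(n-1)M,\ nM,\ 0\}.
\label{eq:munu}
\end{equation}
The polynomials $x^{-\mu}c_{n+1,j}$ are coprime, because one of them is a power
of $x$ and one has a non-zero constant term. Hence $d=\nu-\mu$.
\end{proof}

\subsection{Exponents of the differential equation of the $n$-th power}

Let $x_0\in\CC\cup\{\infty\}$. Put $h=x-x_0$ if $x_0$ is finite and $h=x$
otherwise, and let $\theta=h\p$. Let $\OO$ be the ring of rational functions with
no pole at $x_0$. For $P=\sum_jc_j\theta^j$ with $c_j\in\OO$, put
\[
\overline P=\sum_jc_j(x_0)\lambda^j\in\CC[\lambda].
\]
For $c\in\OO$ we have $\theta c=c\theta+(\theta\bullet c)$, and $\theta\bullet c$
vanishes at $x_0$. Hence these operators form a ring $\OO\langle\theta\rangle$,
and $P\mapsto\overline P$ is a ring homomorphism.

Given an equation, multiply its operator on the left by a rational function to
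obtain an operator $P$ which is monic in $\theta$. The point $x_0$ is a
\emph{regular singular point} if $P\in\OO\langle\theta\rangle$. In that case
$\overline P$ is the \emph{indicial polynomial}, and its roots are the
\emph{exponents}. These definitions agree with those of \cite{mot}, because
$h^j\p^j=\theta(\theta-1)\cdots(\theta-j+1)$. (Using $1/x$ as the variable at
$\infty$ changes the signs of all exponents and does not affect the theorem.)

\begin{theorem}
\label{thm:exponents}
Let $x_0\in\CC\cup\{\infty\}$ be a regular singular point of \eqref{eq:ode1}
with exponents $\lambda_1,\lambda_2$. Then it is a regular singular point of
\eqref{eq:oden}, with indicial polynomial
\begin{equation}
\prod_{k=0}^n\big(\lambda-(n-k)\lambda_1-k\lambda_2\big).
\label{eq:ind}
\end{equation}
\end{theorem}

\begin{proof}
Write \eqref{eq:ode1} as $[\theta^2-b_1\theta-b_0]\bullet f=0$. By assumption
$b_0,b_1\in\OO$, $b_1(x_0)=\lambda_1+\lambda_2$ and
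$b_0(x_0)=-\lambda_1\lambda_2$. Since $\lambda_1$ is a constant, \eqref{eq:split}
holds with
\[
\delta=\theta,\qquad\alpha=\lambda_1,\qquad\beta=b_1-\lambda_1,\qquad
\varepsilon=b_0+\lambda_1\beta .
\]
Here $\alpha,\beta,\varepsilon\in\OO$, so the operators $L_k$ of \eqref{eq:rec}
are monic elements of $\OO\langle\theta\rangle$. The operator in \eqref{eq:oden}
annihilates $y^n$, so by Lemma \ref{lem:key} it is a rational multiple of
$L_{n+1}$. Thus $x_0$ is a regular singular point. Since $\beta(x_0)=\lambda_2$
and $\varepsilon(x_0)=0$, the recurrence \eqref{eq:rec} gives
\[
\overline{L_{k+1}}=\big(\lambda-(n-k)\lambda_1-k\lambda_2\big)\overline{L_k},
\qquad \overline{L_0}=1,
\]
and \eqref{eq:ind} follows.
\end{proof}

\begin{example}
Take $n=3$, $a_0=1+x^{-2}$ and $a_1=-x^{-1}$, as in Example 2.3 of \cite{mot}.
With $\theta=x\p$ the equation is $(\theta+1)(\theta-1)\bullet f=x^2f$. For
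$(\alpha,\beta,\varepsilon)=(1,-1,x^2)$ we obtain $L_1=\theta-3$ and
\begin{align*}
L_2&=(\theta-1)(\theta-3)-3x^2,\\
L_3&=(\theta+1)(\theta-1)(\theta-3)-x^2(7\theta-3),\\
L_4&=(\theta+3)(\theta+1)(\theta-1)(\theta-3)-x^2(10\theta^2+20\theta-6)+9x^4 .
\end{align*}
The exponents $\pm1,\pm3$ at $0$ appear one at a time. Expanding $x^{-4}L_4$ in
powers of $\p$ gives the kernel vector found in \cite{mot}.
\end{example}

\begin{remark}
The ideas behind the parameter are classical. Introducing $\alpha$ amounts to
applying the recurrence of \cite{bmw} to $f\exp(-\int\alpha h^{-1}dx)$ and
conjugating back. For $\alpha=\lambda_1$ this is the usual normalization of one
exponent to zero, and the eigenvalue problem is noted to be obvious for
$\lambda_1=0$ in the proof of Lemma 2.10 of \cite{mot}. When $\varepsilon$ is
identically zero, \eqref{eq:rec} is the known factorization of a symmetric power
into first-order operators (cf.\ \cite{diz} for $\beta=-\alpha$). Making
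$\varepsilon$ identically zero requires a solution of a Riccati equation. We need
only $\varepsilon(x_0)=0$, which is a quadratic equation for a constant.
\end{remark}

\section{Applications to statistics}
\label{sec:applications}

We take from Section 3 of \cite{mot} the second-order equations of two
characteristic functions. In this section the variable is $t$, $\p=d/dt$,
$\theta=t\p$ and $i=\sqrt{-1}$, and $L_k$ is given by \eqref{eq:bmw}. In both
examples \eqref{eq:munu} and $c_{n+1,n+1}=1$ give $\nu=0$. Hence the order of the
Fourier transformed operator is $d=-\mu$.

\subsection{Sums of beta variables}

For $\mathrm{Beta}(a,b)$, $a,b>0$, we have $a_1=i-s/t$ and $a_0=ia/t$, where
$s=a+b$. The exponents at $0$ are $0$ and $1-s$, so those for the $n$-th power
are $k(1-s)$, $0\le k\le n$. Theorem \ref{thm:deg} with $I=[-1,0]$ gives
$d\le n$.

\begin{proposition}
For $\mathrm{Beta}(a,b)$, we have $d=n$ if and only if $a+b\neq1-1/k$ for every
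integer $k$ with $2\le k\le n$.
\end{proposition}

\begin{proof}
By \eqref{eq:supp}, for $k\ge1$ we can write
$L_k=t^{-(k-1)}G_k+(\text{higher powers of }t)$ with $G_k\in\CC[\p]$. From
\eqref{eq:bmw} we get $G_2=s\p-nia\ne0$ and $G_{k+1}=(ks-k+1)G_k$ for
$2\le k\le n$. Finally, $d=n$ if and only if $G_{n+1}\neq0$.
\end{proof}

\begin{remark}
Proposition 3.2 of \cite{mot} gives the order as $n$ without exception. With
coprime coefficients the values above must be excluded. For instance, if $n=2$
and $a+b=1/2$, then
\[
tL_3=t\p^3+\big(\tfrac32-3it\big)\p^2-\big(2t+2i(1+2a)\big)\p-4a,
\]
so that $d=1$. This does not affect the main theorems of \cite{mot}.
\end{remark}

\subsection{Sums of cubes of normal variables}

For the cube of a standard normal variable we have $a_1=-3/t-1/(27t^3)$ and
$a_0=-5/(9t^2)$. The operator in \eqref{eq:ode1}, multiplied by $t^2$, is
$(\theta+\frac13)(\theta+\frac53)+(27t^2)^{-1}\theta$. By Theorem
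\ref{thm:exponents}, the exponents at $\infty$ for the $n$-th power are
$-(n+4k)/3$, $0\le k\le n$. Theorem \ref{thm:deg} with $I=[-3,-1]$ gives
$d\le3n$, and we recover Proposition 3.5 of \cite{mot} as follows.

\begin{proposition}
For the cube of a standard normal variable, $d=3n$.
\end{proposition}

\begin{proof}
We have $L_1=\p$. In each later step of \eqref{eq:bmw}, the lowest power of $t$
comes only from the term $k(27t^3)^{-1}L_k$. Hence
$L_{k+1}=k!\,(27t^3)^{-k}\p+(\text{higher powers of }t)$ by induction, and
$\mu=-3n$.
\end{proof}

\section{Some discussions}
\label{sec:discussion}

Lemma \ref{lem:key} describes one equation in many ways, one for each choice of
$\delta$ and $\alpha$. We chose $(\p,0)$ to see the degrees and
$(\theta,\lambda_1)$ to see the exponents. Neither local solutions nor
eigenvectors are constructed, which is why equal exponents and exponents
differing by an integer need no separate treatment.

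The method depends on the order being two. Each differentiation of $y^n$ then
brings in just one new monomial $y^{n-k}w^k$, which can be isolated by dividing
only by constants. For equations of higher order several new monomials can enter
at once. The extension to such equations, proposed in \cite{mot}, is not
addressed here.

\end{document}
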